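\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Identifiability of Differential Equations:\\ A Short Proof of the Uniqueness Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scholl, Bacho, Boche, and Kutyniok gave criteria for a single solution to determine its differential equation among linear, polynomial, algebraic, analytic, or smooth equations. The hardest step is to show that algebraic functions whose gradients are everywhere linearly dependent satisfy a polynomial relation. They import this from the theory of algebraic independence. In this paper, we prove their criteria from first principles. For the hard step we adjoin a generic linear form, take one relation of least degree, and observe by the chain rule that the linear form does not occur in it. Besides a dimension count, nothing else is needed: no transcendence basis, no determinant, and no choice of a branch. The analytic Jacobian criterion is read off from one Taylor term and requires differentiability at one point only.
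\end{abstract}

\section{Introduction}

An equation learned from data can be trusted only if the data exclude its competitors. Suppose that we observe a function $u$ and search for a law
\begin{equation}\label{eq:pde}
    \frac{\partial^n u}{\partial t^n}=F(g_1,\dots,g_k),
\end{equation}
where the features $g_i$ are chosen among the coordinates, $u$, and the derivatives of $u$. As \citet{rudy} noticed, even exact knowledge of $u$ may leave $F$ undetermined.

\begin{example}\label{ex:intro}
On $\{x+2t>0\}$, the function $u(t,x)=\sqrt{x+2t}$ solves both $u_t=2u_x$ and $u_t=4uu_x^2$. The ambiguity comes from the relation $2uu_x-1=0$ between the features $g=(u,u_x)$. Both features depend only on $x+2t$, so their Jacobian is singular everywhere.
\end{example}

The main result of \citet{scholl} is a list of criteria that detect such ambiguities. In particular, for algebraic solutions a rank defect as in Example~\ref{ex:intro} always comes from a polynomial relation. Our aim is a simple and complete proof of this list.

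\subsection{Related Work}

\paragraph{Identifiability of differential equations.}
\citet{scholl} obtain their criteria from three outside sources: the results of \citet{er} on algebraic independence, the theorem that analytic zero sets are null \citep{mityagin}, and Whitney's theorem that every closed set is the zero set of a smooth function. \citet{hauger} apply the criteria to noisy data, and \citet{shumaylov} develop them for chaotic systems. Recovery from measurements and quantitative identifiability are studied by \citet{morina} and \citet{pan}.

\paragraph{The Jacobian criterion.}
The closest and simplest earlier argument that we know is the classical one, see \citet{er} and, for polynomials, \citet[Section~3.10]{humphreys}, \citet{bms}, and \citet{speyer}, who asks for a better motivated elementary proof. In $d$ variables, it completes an independent family to $d$ independent functions, chooses a minimal relation for each of the $d$ coordinates, assembles the derivatives of these relations into a matrix identity, and deduces that the Jacobian is invertible. Another standard proof extends derivations along field extensions \citep[Chapter~VIII]{lang}. Both work inside a field. Real algebraic functions on an open set can switch branches and need not lie in a common field (Example~\ref{ex:branches}), so in the present setting these proofs require an additional argument to handle the branches.

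\paragraph{Borrowed ideas.}
From the classical proof we keep the idea of differentiating a relation of least degree. The dimension count in Lemma~\ref{lem:count} is classical too; for polynomials, see \citet{perron} for the statement. Generic linear forms, lowest Taylor terms, and bump functions are standard devices. Slicing an analytic zero set by lines is folklore: \citet{mityagin} mentions proofs by Fubini's theorem, and \citet{moshkovitz} gives an analogue over finite fields. What we have not seen elsewhere is the proof of Proposition~\ref{pro:key}, which chooses one linear form to work simultaneously at all points of a countable dense set.

\subsection{Our Contributions}

Let $U\subset\R^d$, $d=m+1$, be open and non-empty, with points $\xi=(t,x_1,\dots,x_m)$, and let $u:U\to\R$ be differentiable. Each feature $g_i$ is a coordinate, $u$ itself, or a derivative of $u$ that exists on $U$. We put $g=(g_1,\dots,g_k)$ and $\D=g(U)$, and we write $J_g(\xi)$ for the Jacobian at a point where $g$ is differentiable.

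\begin{definition}[\citealp{scholl}]\label{def:main}
Let $V$ be a class of functions $\R^k\to\R$. The map $g$ is \emph{only trivially annihilated in $V$} if $H\in V$ and $H(g)=0$ on $U$ force $H=0$. A real function $f$ on an open set is \emph{algebraic} if $p(\xi,f(\xi))=0$ holds identically for some irreducible real polynomial $p$.
\end{definition}

If $V$ is closed under addition and subtraction and $F\in V$ satisfies \eqref{eq:pde}, then the members of $V$ satisfying \eqref{eq:pde} are exactly the $F+H$ with $H\in V$ and $H(g)=0$. Thus \emph{$F$ is unique in $V$ if and only if $g$ is only trivially annihilated in $V$}.

The common zero set of finitely many polynomials on $\R^k$ is an \emph{algebraic set}, and that of one polynomial is a \emph{hypersurface}. The common zero set of finitely many analytic functions on $\R^k$ is \emph{C-analytic}. An \emph{analytic set} is only required to have such a description locally. The theorem to be proved collects Table~1 of \citet{scholl}, in the language of their numbered statements.

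\begin{theorem}[Uniqueness criteria]\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] The map $g$ is only trivially annihilated in the linear functions if and only if $g_1,\dots,g_k$ are linearly independent.
\item[(b)] The following are equivalent: $g$ is only trivially annihilated in the polynomials; the same holds in the algebraic functions; the ideal $I(\D)$ of polynomials vanishing on $\D$ is zero; $\D$ lies in no proper hypersurface; $\D$ lies in no proper algebraic set.
\item[(c)] Let $g$ be continuous, and let either $u$ or all of $g_1,\dots,g_k$ be algebraic. Then the conditions in (b) hold if and only if $k\le d$ and $\rank J_g(\xi)=k$ for some $\xi\in U$.
\item[(d)] The map $g$ is only trivially annihilated in the analytic functions if and only if $\D$ lies in no proper C-analytic set. Each of the following is sufficient: $\D$ lies in no proper analytic set; $\D$ is not a Lebesgue null set; $\rank J_g(\xi)=k$ for some $\xi\in U$.
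\item[(e)] For $0\le p\le\infty$, the map $g$ is only trivially annihilated in $C^p$ if and only if $\D$ is dense in $\R^k$.
\end{itemize}
\end{theorem}

The set $U$ need not be connected, and (d) drops the original assumption $g\in C^1$. Appendix~\ref{app} explains how the statement matches the original one. Parts (a) and (b) are immediate, and we prove them as \citet{scholl} do. Table~\ref{tab} shows what is simplified in the other parts.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{|l|p{6.3cm}|p{5.2cm}|}
\hline
PDE class & \citet{scholl} and the results cited there & This paper\\
\hline\hline
Algebraic, (c) & Algebraic closure of $\mathbb{C}(\xi)$, algebraic matroid, classical Jacobian criterion, passage from $\mathbb{C}$ to $\R$ & Implicit differentiation, a dimension count, one chain rule\\
\hline
Analytic, (d) & Inverse function theorem, covering of a zero set by countably many hypersurfaces & Lowest Taylor term, polar coordinates\\
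\hline
$C^p$, (e) & Whitney's theorem on closed sets & One bump function\\
\hline
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec:pdes} proves Theorem~\ref{thm:main} class by class, with the central argument in Section~\ref{sec:algebraic}. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} contains two examples concerning the hypotheses.

\section{Uniqueness of PDEs}\label{sec:pdes}

Beyond linear algebra and basic calculus, we use Gauss's lemma, the implicit function theorem, integration in polar coordinates, and the fact that a non-zero analytic function on $\R$ has isolated zeros.

\subsection{Linear PDEs}

The function $H(y)=\sum_ic_iy_i$ annihilates $g$ exactly when $\sum_ic_ig_i=0$. This is part (a).

\subsection{Polynomial and Algebraic PDEs}\label{sec:algebraic}

A \emph{relation} of a tuple $h$ of functions is a non-zero real polynomial $P$ with $P(h)=0$ identically.

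\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Every condition except the second says that $g$ has no relation. Polynomials $H$ are algebraic, since $z-H(y)$ is irreducible. Conversely, let $H\ne0$ satisfy $H(g)=0$ and $p(y,H(y))=0$ with $p(y,z)$ irreducible. Then $p(g,0)=0$. Moreover $p(y,0)$ is a non-zero polynomial, for otherwise $p$ would be a constant multiple of $z$, and $H$ would vanish.
\end{proof}

For part (c), we first place algebraic functions and their derivatives in one algebra. Let $f_1,\dots,f_l:U\to\R$ be continuous and algebraic, with irreducible polynomials $p_i(\xi,z)$. Each $p_i$ involves $z$, because $U$ is open and non-empty. By Gauss's lemma it stays irreducible in $\R(\xi)[z]$, so it is coprime to $\partial_zp_i$. Clearing denominators in B\'ezout's identity gives polynomials with
\begin{equation}\label{eq:bezout}
    r_i\,p_i+s_i\,\partial_zp_i=a_i,\qquad 0\neq a_i\in\R[\xi].
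\end{equation}
Let $a\in\R[\xi]$ be the product of all $a_i$ and of the leading coefficients of all $p_i$ with respect to $z$. On the dense open subset $U_0=\{\xi\in U:a(\xi)\ne0\}$ of $U$, consider the algebra of functions
\begin{equation}
    A=\R[\xi,1/a,f_1,\dots,f_l].
\end{equation}

\begin{lemma}\label{lem:smooth}
The elements of $A$ are smooth, and their partial derivatives lie in $A$.
\end{lemma}
\begin{proof}
By \eqref{eq:bezout}, $\partial_zp_i(\xi,f_i)$ has the reciprocal $s_i(\xi,f_i)/a_i\in A$. As $f_i$ is continuous, the implicit function theorem shows that it is smooth on $U_0$, with $\partial_jf_i=-(\partial_{\xi_j}p_i)(\xi,f_i)/\partial_zp_i(\xi,f_i)\in A$. The derivatives of the remaining generators also lie in $A$, and the product rule finishes the proof.
\end{proof}

Next, counting monomials gives relations whenever there are more functions than variables.

\begin{lemma}\label{lem:count}
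If $k>d$, then every $h\in A^k$ has a relation.
\end{lemma}
\begin{proof}
The equation $p_i(\xi,f_i)=0$ expresses a power of $f_i$ by lower powers, with coefficients in $\R[\xi,1/a]$. Hence $A$ is spanned over $\R[\xi,1/a]$ by finitely many monomials $w_1=1,w_2,\dots,w_M$ in the $f_i$. Let $E_N$ be the real span of the functions $\xi^\beta w_j$ with $|\beta|\le N$. Choose a power $b$ of $a$, and then an integer $c$, such that all $bw_j$ and $bh_iw_j$ lie in $E_c$. Multiplication by $b$ or by $bh_i$ maps each $E_N$ into $E_{N+c}$. Since $1\in E_0$,
\begin{equation}
    b^Nh^\alpha=b^{N-|\alpha|}(bh_1)^{\alpha_1}\cdots(bh_k)^{\alpha_k}\in E_{cN}\qquad\text{for all }\alpha\in\N^k,\ |\alpha|\le N.
\end{equation}
There are at least $N^k/k!$ such $\alpha$, while $\dim E_{cN}\le M(cN+1)^d$. For large $N$ the $b^Nh^\alpha$ are therefore linearly dependent, and dividing by $b^N$ gives a relation.
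\end{proof}

We come to the central step. A rank defect leaves room for a further function, and this function cannot occur in a minimal relation.

\begin{proposition}\label{pro:key}
If $h\in A^k$ and $\rank J_h<k$ throughout $U_0$, then $h$ has a relation.
\end{proposition}
\begin{proof}
We use downward induction on $k$, the case $k>d$ being Lemma~\ref{lem:count}. Let $k\le d$ and fix a countable dense set $X\subset U_0$. The row spaces of $J_h(\xi)$, $\xi\in X$, are countably many proper subspaces of $\R^d$. Their union is a null set, so some vector $v$ lies in none of them. Put $\ell(\xi)=v\cdot\xi$.

The Jacobian of $(h,\ell)\in A^{k+1}$ has rank less than $k+1$ everywhere. By induction $(h,\ell)$ has a relation $P(y,z)$, which we take of least degree in $z$. The chain rule gives
\begin{equation}
    \sum_{i=1}^k(\partial_{y_i}P)(h,\ell)\,\nabla h_i+(\partial_zP)(h,\ell)\,v=0.
\end{equation}
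By the choice of $v$, the function $(\partial_zP)(h,\ell)$ vanishes on $X$, and hence on $U_0$. Minimality forces $\partial_zP$ to be the zero polynomial. Thus $P$ does not involve $z$ and is a relation of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Build $A$ from $u$ if $u$ is algebraic, and from $g_1,\dots,g_k$ otherwise. In both cases $g|_{U_0}$ is smooth and lies in $A^k$, by Lemma~\ref{lem:smooth}. If $J_g$ has rank $k$ nowhere, which includes the case $k>d$, then Proposition~\ref{pro:key} gives a polynomial $P\neq0$ with $P(g)=0$ on $U_0$. By continuity $P(g)=0$ on $U$. The converse is the polynomial case of Proposition~\ref{pro:taylor} below, whose proof does not use this subsection.
\end{proof}

\subsection{Analytic PDEs}

We begin with the measure criterion.

\begin{proposition}\label{pro:null}
The zero set $Z$ of a non-zero analytic function $H:\R^k\to\R$ is a null set.
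\end{proposition}
\begin{proof}
Choose $y$ with $H(y)\ne0$. For each unit vector $\theta$, the analytic function $r\mapsto H(y+r\theta)$ is non-zero, so it has at most countably many zeros. The closed set $Z$ therefore has measure
\[
    \int_{S^{k-1}}\int_0^\infty \mathbf{1}_Z(y+r\theta)\,r^{k-1}\,dr\,d\theta=0.\qedhere
\]
\end{proof}

The Jacobian criterion needs only the first-order behavior of $g$ at one point.

\begin{proposition}\label{pro:taylor}
Let $g$ be differentiable at $\xi$, and let $J=J_g(\xi)$ have rank $k$. If $H:\R^k\to\R$ is analytic and $H(g)=0$, then $H=0$.
\end{proposition}
\begin{proof}
Suppose $H\ne0$. Then $H$ vanishes on no ball by Proposition~\ref{pro:null}, so its Taylor series at $g(\xi)$ has a lowest non-zero homogeneous part $H_e$. That is, $H(g(\xi)+w)=H_e(w)+O(|w|^{e+1})$. For $v\in\R^d$ and $\tau\to0$ we have $g(\xi+\tau v)=g(\xi)+\tau Jv+o(\tau)$, and hence
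\begin{equation}
    0=\lim_{\tau\to0}\tau^{-e}H(g(\xi+\tau v))=H_e(Jv).
\end{equation}
As $J$ is surjective, $H_e=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
If $\D$ lies in a proper C-analytic set, one of the defining functions is non-zero and annihilates $g$. Conversely, the zero set of a non-zero analytic annihilator contains $\D$. This set is proper and C-analytic, hence analytic, and it is null by Proposition~\ref{pro:null}. This proves the equivalence and the first two sufficient conditions. The third is Proposition~\ref{pro:taylor}.
\end{proof}

As \citet{scholl} point out, the last two conditions are not necessary. Incommensurable frequencies, which also appear in their Appendix~B, show this quickly. The function $u=\cos t+\cos\sqrt2\,t$ on $\R$ solves $u_{tttt}=-2u-3u_{tt}$, and the image of $g=(u,u_{tt})$ is a null set. Since the line $(t,\sqrt2\,t)$ is dense modulo $2\pi$, this image is dense in a parallelogram. An analytic annihilator vanishes on that parallelogram and is therefore zero.

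\subsection{Continuous and Smooth PDEs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(e)]
A continuous function vanishing on a dense set is zero. If $\D$ is not dense, it misses a ball $\{|y-c|<r\}$. The smooth function equal to $\exp\big(-1/(r^2-|y-c|^2)\big)$ on this ball and to zero elsewhere then annihilates $g$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The uniqueness criteria of \citet{scholl} rest on two elementary observations. At a point of full rank, the lowest Taylor term of any annihilator has to vanish. If there is no such point and the features are algebraic, we may adjoin generic linear forms until counting produces a relation, and the chain rule removes them again. The second argument never divides by an unknown function or multiplies two non-zero ones, which is why it treats all branches and all components of the domain at once.

\appendix

\section{Remarks on the Statement}\label{app}

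Table~1 of \citet{scholl} abbreviates the statements in their text. At three points, Theorem~\ref{thm:main} follows the text.

First, their table asks for a non-trivial $I(\D)$, whereas their Section~2.2 has the intended condition $I(\D)=\{0\}$.

Second, annihilation translates into uniqueness for classes closed under addition and subtraction, as in their Proposition~1. Parts (b) and (c) thus decide uniqueness among the polynomials, and in every such class lying between the polynomials and the algebraic functions. The set of all algebraic functions in Definition~\ref{def:main} is not such a class, and uniqueness in it can fail although $g$ is only trivially annihilated.

\begin{example}\label{ex:branches}
The functions $F(y)=y^2\sqrt{1+y^2}$ and $G(y)=y|y|\sqrt{1+y^2}$ are both roots of the irreducible polynomial $z^2-y^4(1+y^2)$. The algebraic function $u=(t^2-1)^{-1/2}$, $t<-1$, satisfies $u_t=-tu^3=F(u)=G(u)$, although the Jacobian of $g=u$ never vanishes. Moreover, $F-G$ and $F+G$ are non-zero with product zero, so $F$ and $G$ lie in no common field of functions.
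\end{example}

Third, the continuity of $g$ in (c) is already present in the original: their Theorem~2 presupposes the Jacobian of $g$, and their Proposition~3, which treats algebraic $u$, assumes continuous derivatives. It cannot be omitted.

\begin{example}
On $\R^4$, let $u(t,s,x,y)=xy(tx^2+sy^2)/(x^2+y^2)$, extended by zero on the plane $x=y=0$. This function is algebraic and differentiable, with $u_x=sy$ for $x=0$ and $u_y=tx$ for $y=0$. Hence $g=(\partial_y\partial_xu,\partial_x\partial_yu)$ equals $(s,t)$ on that plane, so $\D=\R^2$ and $g$ has no relation. However, $g_1=g_2$ on the dense complement of the plane, so $\rank J_g\le1$ wherever $g$ is differentiable.
\end{example}

\end{document}
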